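\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cali}{\mathcal{I}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Pf}{\noindent{\bf Proof}: }
\newcommand{\EndPf}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Five-state sources with arbitrarily many failures of uniqueness
of the path to buffer overflow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stable fluid buffer fed by many independent copies of an
irreducible finite-state Markov source. A buffer size is called exceptional if
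the most likely path to overflow is not unique. For every $N$ we construct an
open set of five-state sources with at least $N$ isolated exceptional sizes,
each a corner of the decay rate. Two complements delimit the example. No
single finite-state source has infinitely many isolated exceptional sizes, and
for reversible sources the number of exceptional sizes is bounded in terms of
the number of states.
\end{abstract}

\noindent{\bf keywords}
Non-uniqueness, variational problems, large deviations, Markov fluid sources,
phase transitions.

\section{Introduction}\label{s:intro}
We study how often the most likely path to buffer overflow can fail to be
unique. The setting is the model of Anick, Mitra and Sondhi \cite{ams} with
general finite-state sources: $n$ independent copies of a Markov chain feed a
buffer that drains at rate $nC$. Its large deviations analysis began with
Weiss \cite{We}. Let $A(T)$ be the input of one stationary source during
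$[0,T]$, less $CT$. The steady-state buffer content per source, $b_n$,
satisfies
\begin{equation}\label{e:bd}
-\lim_{n\to\infty}\frac1n\log\PP(b_n\ge B)
=\inf_{T>0}\sup_{\theta\ge0}\bigl\{\theta B-\log\EE e^{\theta A(T)}\bigr\};
\end{equation}
see Botvich and Duffield \cite{bd}, Courcoubetis and Weber \cite{cw}, and
Simonian and Guibert \cite{sg}. Mandjes and Ridder \cite{mr} constructed an
optimal path to overflow from a minimizing $T$.

Shwartz and Weiss \cite{sw} asked when the optimal path is unique. For jump
rates that do not depend on the state, they used a scaling argument to obtain
uniqueness in every dimension and for every $B$. For state-dependent rates
they deduced that all optimal paths have the same rescaled limit as $B\to0$,
and stated that they expect true uniqueness. They had earlier proved it in a
one-dimensional case \cite[Chapter 13]{book}. We ask how much of the statement
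``for every $B$'' survives for independent sources. Here the jump rates are
linear in the state and the cost is convex in the path. The only obstacle is
the free time $T$, which is the obstacle that the scaling argument removes.

Call $B$ \emph{exceptional} if it has more than one optimal path. Some
exceptional sizes are to be expected when traffic has several time scales.
Mandjes and Kim \cite{mk} found a critical buffer size separating packet-scale
from burst-scale overflow, and step-like behavior of the minimizing $T$ appears
in the numerical study of video traffic by Courcoubetis, Siris and
Stamoulis \cite{css}. In another large deviations problem, Yerrababu, Majumdar
and Sadhu \cite{yms} obtain many first-order transitions by increasing the
number of particles. But an irreducible chain with $K$ states has at most
$K-1$ relaxation rates, and no exact periodicity. One might therefore hope for
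uniqueness outside a set whose size is bounded in terms of $K$.

We show that this is false already for $K=5$. For every $N$ there is an open
set of five-state sources, and an interval of buffer sizes, such that the
interval contains exactly $N$ exceptional sizes (Theorem~\ref{t:main}). At each
of them there are exactly two optimal paths, and the decay rate \eqref{e:bd}
has a corner. We know of no earlier example with unboundedly many transitions
and a bounded number of states.

The construction has two steps. We first tune a four-state source so that
\begin{equation}\label{e:G0}
\EE e^{A(T)}=c_0-c_1e^{-2T}\bigl(1-\cos(T-\varphi)\bigr),\qquad c_1>0 .
\end{equation}
The oscillation is damped, yet the maximum is attained at every one of the
times $\varphi+2\pi k$. We then add a rare fifth state which holds the
multiplier $\theta$ close to $1$ over a long range of $B$. As $B$ grows, the
optimal time is forced to jump from one of these maxima to the next.

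Two further results, proved with standard tools, show the limits of such
examples. For every stable irreducible finite-state source the optimal path is
unique for small and for large $B$, and the exceptional set is a finite union of
points and intervals (Theorem~\ref{t:finite}). So for independent sources the
expectation in \cite{sw} is correct for small buffers, and $N$ cannot be
replaced by infinity. For reversible sources the number of exceptional sizes is
bounded in terms of $K$ (Theorem~\ref{t:rev}). We do not decide whether three
or four states would suffice for the example. Our sources have widely separated
rates and the corners are slight, so we make no claim about their numerical
importance.

In \S\,\ref{s:problem} we state the variational problem, and in
\S\,\ref{s:exist} we match its solutions with the minimizing times in
\eqref{e:bd}. The four-state source is built in \S\,\ref{s:four}, and
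\S\,\ref{s:main} proves the main theorem. Sections \ref{s:finite}
and~\ref{s:rev} contain the two complements.

\section{The variational problem}\label{s:problem}
A \emph{source} is a continuous-time Markov chain $X$ on $\{1,\dots,K\}$, with
generator $Q=(q_{ij})$, that produces fluid at rate $a_i>0$ in state $i$. Only
the net rates $d_i=a_i-C$ matter, so we identify a source with the pair
$(Q,d)$. Put $D=\operatorname{diag}(d)$ and $\bar d=\max_i d_i$, and let $\one$
be the column of ones. All sources in this paper satisfy the following.

\begin{assumption}\label{a:one}
$Q$ is irreducible, and its stationary row vector $\rho$ satisfies
$\rho d<0<\bar d$.
\end{assumption}

The empirical distribution of $n$ independent sources is a closed model in the
sense of \cite[\S\,7]{sw}. Its fluid limit has the globally attracting point
$\rho$, and its local cost is
\begin{equation}\label{e:ell}
\ell(x,v)=\sup_{p\in\R^K}\Bigl\{\langle p,v\rangle
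-\sum_{i\ne j}x_iq_{ij}\bigl(e^{p_j-p_i}-1\bigr)\Bigr\}.
\end{equation}
We use the steady-state problem of \cite[\S\,7.1]{sw}. To remove the freedom of
time shifts, we place the overflow at time $0$.

\medskip\noindent{\bf Problem O.}
Given $B>0$, minimize $\int_{-\infty}^0\ell(x,x')\,dt$ over locally absolutely
continuous paths $x$ in the probability simplex, subject to
\[
\lim_{t\to-\infty}x(t)=\rho,\qquad
\sup_{T\ge0}\int_{-T}^0\langle x(t),d\rangle\,dt\ge B .
\]

Denote the minimal cost by $\cali(B)$. The size $B$ is exceptional if
Problem~O has more than one solution. A \emph{corner} is a point where $\cali$
is not differentiable.

Let $X$ be stationary, let $A(T)=\int_0^Td_{X(t)}\,dt$, and put
\begin{gather*}
G(T,\theta)=\EE e^{\theta A(T)}=\rho\,e^{T(Q+\theta D)}\one,
\qquad\Lambda=\log G,\\
J(T,B)=\sup_{\theta\ge0}\{\theta B-\Lambda(T,\theta)\}.
\end{gather*}
Subscripts on these functions denote partial derivatives. For $T>0$ we have
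$\Lambda_{\theta\theta}>0$, and $\Lambda_\theta$ increases from $T\rho d$ to
$T\bar d$ as $\theta$ goes from $0$ to $\infty$. Hence $J=\infty$ for
$T<B/\bar d$. For $T>B/\bar d$ the supremum is attained at the unique root
$\theta(T,B)>0$ of $\Lambda_\theta=B$, which we call the \emph{multiplier}. In
this region $J$ is analytic, jointly with the parameters of the source, and
\begin{equation}\label{e:deriv}
J_B=\theta,\qquad J_T=-\Lambda_T,\qquad
J_{TT}=\Lambda_{T\theta}^2/\Lambda_{\theta\theta}-\Lambda_{TT}.
\end{equation}
As a supremum of continuous functions, $J$ is everywhere jointly lower
semicontinuous.

Let $\lambda(\theta)$ be the Perron eigenvalue of $Q+\theta D$. It is analytic
and convex, with $\lambda(0)=0$ and $\lambda'(0)=\rho d<0$. Bounding $\one$ by a
multiple of the Perron eigenvector gives
\begin{equation}\label{e:coercive}
J(T,B)\ge\theta B-\lambda(\theta)T-\kappa(\theta),\qquad\theta\ge0,
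\end{equation}
with $\kappa$ continuous in $\theta$ and in the source. Taking $\theta$ small
shows that $J\to\infty$ as $T\to\infty$, uniformly in $B$ and locally uniformly
in the source.

\section{Existence and optimal times}\label{s:exist}
An \emph{optimal time} for $B$ is a minimizer of $J(\cdot,B)$. This section
shows that counting optimal paths is the same as counting optimal times.

\begin{lemma}\label{l:times}
{\rm(a)} For $T$ in a compact subset of $(0,\infty)$, we have
$\Lambda_T(T,\theta)>0$ for all sufficiently large $\theta$, uniformly in $T$.

{\rm(b)} For each $B>0$ optimal times exist. Each exceeds $B/\bar d$ and
satisfies $\Lambda_T(T,\theta(T,B))=0$.
\end{lemma}

\Pf
Let $p(T)>0$ be the probability that $d_{X(t)}=\bar d$ throughout $[0,T]$. The
continuous functions $e^{-\theta\bar dT}G(T,\theta)-p(T)$ decrease to zero as
$\theta\to\infty$, locally uniformly in $T>0$ by Dini's theorem. Since
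$G_T=\theta\,\EE[d_{X(T)}e^{\theta A(T)}]$, it follows that
$\theta^{-1}e^{-\theta\bar dT}G_T\to\bar d\,p(T)$ locally uniformly. This
proves (a).

Minimizers exist by lower semicontinuity and \eqref{e:coercive}. For
$T\ge B/\bar d$ we have $J(T,B)\le-\log p(T)$, with equality at $T=B/\bar d$.
As $T\downarrow B/\bar d$ the multiplier tends to infinity. By (a) and
\eqref{e:deriv}, $J$ is therefore strictly decreasing just to the right of
$B/\bar d$. So this endpoint is not a minimizer, and $J_T=0$ at every
minimizer.
\EndPf

The paths in the next lemma are those of Mandjes and Ridder \cite{mr}. We
include the usual verification by a Doob transform because we need the case of
equality.

\begin{lemma}\label{l:paths}
$\cali(B)=\min_TJ(T,B)$, and the solutions of Problem~O are in one-to-one
correspondence with the optimal times.
\end{lemma}

\Pf
Fix $T>0$ and $\theta\ge0$, and let $\chi$ be the indicator of $(-T,0]$. Define
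a positive column vector $h(t)$, $t\le0$, by $h'=-(Q+\theta\chi D)h$ and
$h(0)=\one$. Then $h(t)\to G(T,\theta)\one$ as $t\to-\infty$. The choice
$p_i=\log h_i$ in \eqref{e:ell} gives
\[
\ell(x,x')\ge\frac d{dt}\langle p,x\rangle+\theta\chi\langle x,d\rangle .
\]
Hence every path starting from $\rho$ satisfies
\begin{equation}\label{e:verify}
\int_{-\infty}^0\ell(x,x')\,dt\ge
\theta\int_{-T}^0\langle x,d\rangle\,dt-\Lambda(T,\theta).
\end{equation}
Equality holds exactly when $p(t)$ attains the supremum in \eqref{e:ell} for
almost every $t$, that is, when
\[
x_j'=\sum_{i\ne j}\bigl(x_iq_{ij}h_j/h_i-x_jq_{ji}h_i/h_j\bigr).
\]
For the row vector $g_j=x_j/h_j$ this reads $g'=g(Q+\theta\chi D)$. For
$s<t\le-T$ we then have $g(t)=g(s)e^{(t-s)Q}$, and letting $s\to-\infty$ gives
$g(t)=\rho/G(T,\theta)$. So equality holds for just one path $x^{T,\theta}$,
namely
\[
x_j=g_jh_j,\qquad g(t)=\rho\,e^{(t+T)^+(Q+\theta D)}/G(T,\theta).
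\]
This path lies in the simplex because $gh\equiv1$. By Duhamel's formula it has
$\int_{-T}^0\langle x,d\rangle\,dt=\Lambda_\theta(T,\theta)$.

Since $\rho d<0$, the supremum in Problem~O is attained. Thus each admissible
path has $\int_{-T}^0\langle x,d\rangle\,dt\ge B$ for some $T>0$, and by
\eqref{e:verify} it costs at least $J(T,B)$. If $T$ is an optimal time, then
$x^{T,\theta(T,B)}$ is admissible and costs $J(T,B)$. The case of equality shows
that there are no other solutions.

It remains to see that the path determines $T$. We have
$\langle x,d\rangle'=\sum_{i\ne j}g_iq_{ij}h_j(d_j-d_i)$. The derivative of this
function is continuous except at $t=-T$, where it jumps by
$-\theta\sum_{i\ne j}g_iq_{ij}h_j(d_i-d_j)^2<0$.
\EndPf

\section{A source with four states}\label{s:four}
For $\alpha>0$ let
\[
M=\begin{pmatrix}
-2&\alpha&0&0\\[2pt]
0&-1&\frac7{8\alpha}&\frac1{8\alpha}\\[2pt]
0&0&-1&\frac17\\[2pt]
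16&0&0&-2
\end{pmatrix},\qquad
d=M\one=\begin{pmatrix}\alpha-2\\ 1/\alpha-1\\ -6/7\\ 14\end{pmatrix},
\qquad Q=M-D .
\]
Then $Q$ is an irreducible generator, and $\rho$ is proportional to
\[
\hat\rho=(1/\alpha,\ \alpha,\ 49/8,\ 1/16).
\]
Since $\hat\rho d=-19/8-\alpha-2/\alpha$, Assumption~\ref{a:one} holds. Write
$G_0(T)=G(T,1)=\rho\,e^{TM}\one$.

\begin{lemma}\label{l:four}
There is an $\alpha>15/8$ for which $G_0$ has the form \eqref{e:G0}, with
$c_0,c_1>0$ and $0<\varphi<2\pi$.
\end{lemma}

\Pf
The characteristic polynomial of $M$ is
\[
(s+2)^2(s+1)^2-2(s+1)-2=s(s+2)(s^2+4s+5),
\]
so its eigenvalues are $0$, $-2$ and $-2\pm\ii$. An eigenvalue $s$ with left and
right eigenvectors $u,v$ contributes $(\hat\rho v)(u\one)(uv)^{-1}e^{sT}$ to
$\hat\rho\,e^{TM}\one$. For $s=-2$ we may take
\[
u=(-1,\ \alpha,\ -\tfrac78,\ 0),\qquad v=(0,\ 0,\ 1,\ -7)^\top ,
\]
and the coefficient is $-\frac{13}2(\alpha-\frac{15}8)$. For $s=-2+\ii$ we may
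take
\[
u=\Bigl(\ii-1,\ \alpha,\ -\tfrac{7(1+\ii)}{16},\ -\tfrac{1+\ii}{16}\Bigr),\qquad
v=\Bigl(-1-\ii,\ \tfrac{1-\ii}\alpha,\ \tfrac{16}7,\ 16(\ii-1)\Bigr)^\top .
\]
Then $\hat\rho v=14-(1+\ii)/\alpha$, $u\one=\alpha-\frac32+\frac\ii2$ and
$uv=4-2\ii$. The complex pair thus contributes $e^{-2T}$ times a sinusoid of
amplitude
\[
\frac1{\sqrt5}\,\Bigl|14-\frac{1+\ii}\alpha\Bigr|\,
\Bigl|\alpha-\frac32+\frac\ii2\Bigr| .
\]
At $\alpha=15/8$ this amplitude exceeds $\frac{13}2(\alpha-\frac{15}8)$. For
large $\alpha$ it is smaller, because $14/\sqrt5<13/2$. At some intermediate
$\alpha$ the two are equal, which gives \eqref{e:G0} with $c_1>0$ and
$0\le\varphi<2\pi$. Finally $c_0\ge G_0(0)=1$, and $\varphi\ne0$ because
$G_0'(0)=\rho d\ne0$.
\EndPf

Fix this $\alpha$, and put
\[
W(T)=\log\frac{c_0}{G_0(T)},\qquad T_k=\varphi+2\pi k\quad(k=0,1,\dots).
\]
On $[0,\infty)$ the function $W$ is bounded and nonnegative. It vanishes exactly
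at the $T_k$, and $W''(T_k)>0$.

The fifth state will be attached to state $1$. Let $\ve$ be the first unit
column vector and $E=\ve\ve^\top$. The expected time spent in state $1$ under
the law tilted by $e^{A(T)}$ is
\[
m(T)=\frac1{G_0(T)}\int_0^T\rho\,e^{tM}Ee^{(T-t)M}\one\,dt,
\]
which is positive for $T>0$. The rescaled cost of using the time $T_k$ will turn
out to be
\[
F_k(\beta)=T_k-2\sqrt{\beta\,m(T_k)},
\]
where $\beta$ is a rescaled buffer size.

\begin{lemma}\label{l:envelope}
For every $N$ there is a compact interval $\calU\subset(0,\infty)$ on which
$\min_kF_k(\beta)$ is attained by a single index, except at exactly $N$ interior
points. At each of these it is attained by exactly two indices $k$ and $k+1$,
and $F_{k+1}'<F_k'$ there.
\end{lemma}

\Pf
We have $e^{tM}=P+O(e^{-2t})$, where the Perron projection $P$ has positive
entries, rank one and trace one. Thus $PEP=\nu P$ with $\nu=P_{11}\in(0,1)$, and
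$\rho P\one=c_0$. It follows that, for some constant $\nu'$,
\[
m(T)=\nu T+\nu'+O(Te^{-2T}),\qquad T\to\infty .
\]
Put $w_k=\sqrt{m(T_k)}$. The first differences of $\sqrt{\nu T_k+\nu'}$ are
positive and of exact order $k^{-1/2}$. Its second differences are negative and
of exact order $k^{-3/2}$. The error is exponentially small, so from some index
$k_0$ on, $w_{k+1}-w_k$ decreases strictly to zero. Hence
$\beta_k=\pi^2/(w_{k+1}-w_k)^2$ increases strictly to infinity for $k\ge k_0$.
For these $k$,
\[
F_{k+1}(\beta)-F_k(\beta)=2\pi\bigl(1-\sqrt{\beta/\beta_k}\,\bigr).
\]
Since $w_k\to\infty$, no index below $k_0$ is a minimizer when $\beta$ is large.
In that range $k$ is the only minimizer for $\beta_{k-1}<\beta<\beta_k$, and
$k,k+1$ are the only minimizers at $\beta_k$. Choose $\calU$ in that range so
that it contains exactly $N$ of the $\beta_k$, all in its interior.
\EndPf

\section{Non-uniqueness}\label{s:main}
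We keep the notation $Q,d,\rho,M$ for the source of \S\,\ref{s:four}. For small
$\delta>0$ define a five-state source $S^\delta$ as follows. Keep the transition
rates among the first four states, add the two transitions
\[
q_{15}=\delta^3,\qquad q_{51}=\delta^{-3},
\]
and use the net rates
\[
(d_1-\delta,\ d_2-\delta,\ d_3-\delta,\ d_4-\delta,\ \delta^{-3}).
\]
With $C=2$ all the fluid rates $a_i$ are positive. The stationary vector is
$\rho^\delta=(\rho,\rho_1\delta^6)/(1+\rho_1\delta^6)$, so
Assumption~\ref{a:one} holds. Quantities belonging to $S^\delta$ carry a
superscript $\delta$.

\begin{theorem}\label{t:main}
Let $N\ge1$, let $\calU$ be as in Lemma~\ref{l:envelope}, and let $\delta>0$ be
sufficiently small. For the source $S^\delta$, the interval $\delta^{-1}\calU$
contains exactly $N$ exceptional sizes, all in its interior. At each of them
Problem~O has exactly two solutions, the optimal time jumps upward, and $\cali$
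has a corner. The same holds for every five-state source whose twenty
transition rates and five net rates are sufficiently close to those of
$S^\delta$.
\end{theorem}

The relevant multipliers are $\theta=1-\delta^2y$ with $y$ of order one. We need
an expansion of $\Lambda^\delta$ there, and a bound valid for all times.

\begin{lemma}\label{l:expand}
As $\delta\to0$,
\begin{equation}\label{e:local}
\Lambda^\delta(T,1-\delta^2y)
=\log c_0-W(T)+\delta\Bigl(\frac{m(T)}y-T\Bigr)+O(\delta^2),
\end{equation}
uniformly for $(T,y)$ in compact subsets of $(0,\infty)^2$. The same error bound
holds for each partial derivative in $(T,y)$. Moreover, there is a constant $c$
such that, for small $\delta$ and all $T\ge0$,
\begin{equation}\label{e:global}
\Lambda^\delta(T,1-2\delta^2)\le\log c_0-W(T)-\tfrac12\delta T+c\delta .
\end{equation}
\end{lemma}

\Pf
At $\theta=1-\delta^2y$ the matrix $Q^\delta+\theta D^\delta$ equals
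\[
Z=\begin{pmatrix}\widetilde M&\delta^3\ve\\
\delta^{-3}\ve^\top&-y/\delta\end{pmatrix},\qquad
\widetilde M=Q-\delta^3E+(1-\delta^2y)(D-\delta\,\Id).
\]
Here $\widetilde M=M-\delta\,\Id+O(\delta^2)$ is polynomial in $(\delta,y)$. Put
$\sigma=\delta/(y+\delta s)$ and $R(s)=\rho^\delta(s-Z)^{-1}\one$. Eliminating
the fifth coordinate gives
\begin{gather}
\det(s-Z)=\sigma^{-1}\det(s-\widetilde M-\sigma E),\label{e:det}\\
(1+\rho_1\delta^6)R(s)=
(\rho+\rho_1\delta^3\sigma\ve^\top)(s-\widetilde M-\sigma E)^{-1}
(\one+\delta^3\sigma\ve)+\rho_1\delta^6\sigma .\label{e:schur}
\end{gather}
Let $y$ range over a compact subset of $(0,\infty)$. For bounded $s$ the
function $\sigma=\delta/y+O(\delta^2)$ is analytic in $(s,\delta,y)$, including
at $\delta=0$.

Draw circles of radius $1/4$ about the four eigenvalues of $M$. By \eqref{e:det}
and Rouch\'e's theorem, for small $\delta$ each circle encloses exactly one
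eigenvalue of $Z$, and it is simple. Call these $s_0,\dots,s_3$, with $s_0$ near
$0$. By the trace, the fifth eigenvalue is $s_4=-y/\delta+O(1)$. Thus
\[
G^\delta(T,1-\delta^2y)=\sum_{j=0}^4b_je^{s_jT},
\]
where $b_j$ is the residue of $R$ at $s_j$. For $j\le3$, both $s_j$ and $b_j$
extend analytically in $(\delta,y)$ to $\delta=0$. This follows from the
implicit function theorem for $s_j$, and from integrating \eqref{e:schur} over
the circle for $b_j$. On the circles, \eqref{e:schur} gives
\[
R(s)=\rho(s-M)^{-1}\one
+\delta\,\rho(s-M)^{-1}(E/y-\Id)(s-M)^{-1}\one+O(\delta^2).
\]
Multiply by $e^{sT}/(2\pi\ii)$ and integrate over the four circles. The product
of resolvents becomes a convolution, so for bounded $T\ge0$
\begin{equation}\label{e:slow}
\sum_{j=0}^3b_je^{s_jT}
=G_0(T)\Bigl[1+\delta\Bigl(\frac{m(T)}y-T\Bigr)\Bigr]+O(\delta^2).
\end{equation}
The left side is analytic in $(T,y,\delta)$, so \eqref{e:slow} may be
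differentiated in $(T,y)$. Setting $T=0$ shows that
$b_4=1-\sum_{j\le3}b_j=O(\delta^2)$. Both $b_4$ and $s_4+y/\delta$ are analytic
at $\delta=0$. Hence, for $T$ in a compact subset of $(0,\infty)$, the term
$b_4e^{s_4T}$ and its derivatives are exponentially small in $1/\delta$. Taking
logarithms proves \eqref{e:local}.

Now let $y=2$. By \eqref{e:det}, $s_0$ is the eigenvalue near $0$ of a matrix
$M+\delta(E/2-\Id)+O(\delta^2)$. With $\nu=P_{11}<1$ as in the proof of
Lemma~\ref{l:envelope}, first-order perturbation gives
\[
s_0=\delta(\nu/2-1)+O(\delta^2)\le-\delta/2 .
\]
For $j\le3$ the numbers $b_j$ and $s_j-s_0$ are within $O(\delta)$ of their
values at $\delta=0$. Also $\operatorname{Re}(s_j-s_0)\le-1$ for $1\le j\le4$,
and $b_4=O(\delta^2)$. Therefore
\[
e^{-s_0T}G^\delta(T,1-2\delta^2)=G_0(T)+O(\delta)
\]
uniformly over all $T\ge0$. Since $\inf_TG_0(T)>0$, this proves
\eqref{e:global}.
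\EndPf

\noindent{\bf Proof of Theorem~\ref{t:main}}:
For $\beta\in\calU$ put
\[
\Phi(T,\beta)=J^\delta(T,\beta/\delta)-\beta/\delta+\log c_0 .
\]
The optimal times for $B=\beta/\delta$ are the minimizers of $\Phi(\cdot,\beta)$.
Substituting $\theta=1-\delta^2y$,
\begin{equation}\label{e:Phi}
\Phi(T,\beta)=\sup_{y\le\delta^{-2}}
\bigl\{\log c_0-\delta\beta y-\Lambda^\delta(T,1-\delta^2y)\bigr\}.
\end{equation}
Constants below may depend on $\calU$ but not on $\delta$.

We first evaluate $\Phi$ for $T$ in a compact subset of $(0,\infty)$. By
\eqref{e:local}, the expression in braces is
\[
W(T)+\delta\bigl[T-\beta y-m(T)/y+O(\delta)\bigr],
\]
with the error controlled in $C^3$ on compact sets. Without the error, the
bracket has a nondegenerate maximum at $y=\sqrt{m(T)/\beta}$. By the implicit
function theorem the full bracket has a critical point that differs from this
one by $O(\delta)$, in $C^2$ as a function of $(T,\beta)$. It is the global
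maximum, because the expression in braces is concave in $y$. Consequently
\begin{equation}\label{e:Phiexp}
\Phi(T,\beta)=W(T)+\delta\bigl(T-2\sqrt{\beta\,m(T)}\,\bigr)+O(\delta^2)
\end{equation}
in $C^2$ on compact subsets of $(0,\infty)\times\calU$.

Next we locate all optimal times. The choice $y=2$ in \eqref{e:Phi}, together
with \eqref{e:global}, gives
\[
\Phi(T,\beta)\ge W(T)+\delta(T/2-2\beta-c)\qquad\text{for all }T>0 .
\]
On the other hand $\Phi(T_0,\beta)=O(\delta)$ by \eqref{e:Phiexp}. So every
optimal time satisfies $W(T)=O(\delta)$ and $T\le\bar T$, with $\bar T$
independent of $\delta$ and $\beta$. Enlarge $\bar T$ so that $T_k\le\bar T$ for
each of the finitely many indices that minimize $F_k$ somewhere on $\calU$.
About the points $T_k\le\bar T$ choose disjoint compact intervals
$V_k\subset(0,\infty)$, centered at $T_k$, on which $W''>0$. On the rest of
$[0,\bar T]$, and at the endpoints of the $V_k$, the function $W$ is bounded away
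from zero. Hence for small $\delta$ every optimal time is interior to some
$V_k$.

By \eqref{e:Phiexp}, for small $\delta$ we have $\Phi_{TT}>0$ on $V_k$, and
$\Phi_T$ has opposite signs at its two ends. So $\Phi(\cdot,\beta)$ has exactly
one minimizer $\tau_k(\beta)$ on $V_k$. It is smooth in $\beta$, and
$\tau_k=T_k+O(\delta)$. Put $f_k(\beta)=\Phi(\tau_k(\beta),\beta)/\delta$. Since
$W(\tau_k)=O(\delta^2)$ and $f_k'=\Phi_\beta(\tau_k,\beta)/\delta$, we obtain
\[
f_k=F_k+O(\delta),\qquad f_k'=F_k'+O(\delta)\qquad\text{on }\calU .
\]
The optimal times are precisely the $\tau_k(\beta)$ for which $f_k(\beta)$ is
least.

Take small disjoint open intervals about the $N$ special points of
Lemma~\ref{l:envelope}. Outside them the least $F_k$ is separated from the others
by a fixed gap, so the least $f_k$ is unique. Inside one of them only two indices
$k,k+1$ compete. There $f_{k+1}-f_k$ has negative derivative and changes sign,
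so it has exactly one zero. At this zero there are two optimal times, the
optimal time passes from $V_k$ to $V_{k+1}$, and the one-sided derivatives of
$\min_kf_k$ differ. Since
\[
\cali^\delta(\beta/\delta)=\beta/\delta-\log c_0+\delta\min_kf_k(\beta),
\]
Lemma~\ref{l:paths} gives all the assertions for $S^\delta$.

Finally, fix $\delta$ and perturb the source. By \eqref{e:coercive} and
$T\ge B/\bar d$, the optimal times for $B\in\delta^{-1}\calU$ stay in a fixed
compact subset of $(0,\infty)$. The function $J$ is jointly lower semicontinuous,
and it is continuous at the optimal times of $S^\delta$. So along any sequence of
sources tending to $S^\delta$ and sizes tending to $B$, every limit of optimal
times is an optimal time of $S^\delta$ for $B$. Hence for all nearby sources the
optimal times remain interior to the $V_k$. On the compact sets
$V_k\times\delta^{-1}\calU$, the function $J$ depends continuously on the source
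in $C^2$. The strict convexity, the gaps and the transversal crossings used above
therefore persist.
\EndPf

\section{Finiteness for a fixed source}\label{s:finite}
We return to a general source, and show that the source in Theorem~\ref{t:main}
has to depend on $N$.

We use the following facts about o-minimal structures. A set is definable in
$\R_{\rm an}$ if it is described by a first-order formula over the reals
involving polynomial inequalities and restrictions to compact boxes of functions
analytic near those boxes. It is definable in $\R_{\exp}$ if the formula involves
polynomial inequalities and the real exponential function. Both structures are
o-minimal; see \cite{dm}, and Wilkie \cite{wi} for $\R_{\exp}$. This means that a
definable subset of $\R$ is a finite union of points and intervals. It implies
that the number of components is bounded over any definable family of such sets,
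and that a definable function of one variable is $C^1$ off a finite
set \cite{dm}.

\begin{theorem}\label{t:finite}
Under Assumption~\ref{a:one}, Problem~O has a unique solution for all
sufficiently small and all sufficiently large $B$. The exceptional set is a
finite union of points and intervals, and $\cali$ has finitely many corners.
\end{theorem}

The expansions used at the two ends are those behind the square-root law for
small buffers \cite{We} and the linear asymptote for large buffers \cite{bd}.

\medskip
\Pf
\emph{Small buffers.} Let $L(T,s)=\log\rho\,e^{TQ+sD}\one$, so that
$\Lambda(T,\theta)=L(T,\theta T)$. The function $L(0,\cdot)$ has a nondegenerate
minimum at some $s_*>0$; call its value $-I_0$. By the implicit function theorem
there is a function $L^*(T,u)$, analytic near $(0,0)$, such that
$J(T,B)=L^*(T,B/T)$ when $T$ and $B/T$ are small. It satisfies
\[
L^*(T,u)=I_0+\gamma T+s_*u+O(T^2+u^2),\qquad\gamma=-L_T(0,s_*).
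\]
Duhamel's formula and $\rho Q=0$ give
\[
\gamma=e^{I_0}\sum_{i\ne j}\rho_iq_{ij}\int_0^1
\Bigl(te^{s_*d_i}+(1-t)e^{s_*d_j}-e^{s_*(td_i+(1-t)d_j)}\Bigr)dt .
\]
This is positive, since some transition joins states with different net rates.

As $B\to0$ we have $\cali(B)\le J(\sqrt B,B)\to I_0$, so optimal times are
bounded by \eqref{e:coercive}. Also $J(T,B)\ge s_*B/T-L(T,s_*)$. Jensen's
inequality for the time average $A(T)/T$ gives $-L(T,s_*)>I_0$ for every $T>0$.
Hence all optimal times satisfy $T\to0$ and $B/T\to0$. Along the hyperbola
$Tu=B$, the second derivative of $L^*$ with respect to $\log T$ is
\[
(T\partial_T-u\partial_u)^2L^*=\gamma T+s_*u+O(T^2+u^2).
\]
This is positive on a small square $(0,\eta)^2$, which meets the hyperbola in a
single arc. So for small $B$ the optimal time is the unique critical point on
that arc. It is nondegenerate, and therefore $\cali$ is analytic for small $B$.

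\emph{Large buffers.} Since $\lambda(\theta)\ge\theta\bar d+\min_iq_{ii}$, the
function $\lambda$ has a unique positive root $\theta_*$, and
$\lambda'(\theta_*)>0$. Being convex, analytic and not affine, $\lambda$ has a
strictly increasing derivative. The spectral gap gives $\epsilon>0$ and an
analytic function $\psi$ such that
\begin{equation}\label{e:perron}
\Lambda(T,\theta)=\lambda(\theta)T+\psi(\theta)+O(e^{-\epsilon T}),
\qquad T\to\infty,
\end{equation}
uniformly for $\theta$ near $\theta_*$, together with derivatives up to order
two. For large $B$, choosing $T$ with $\Lambda_\theta(T,\theta_*)=B$ shows that
$\cali(B)\le\theta_*B+O(1)$. Apply \eqref{e:coercive} at $\theta_*\pm\eta$, for
any fixed small $\eta>0$. Every optimal time then satisfies
\[
-\lambda(\theta_*-\eta)T-O(1)\le\eta B\le\lambda(\theta_*+\eta)T+O(1).
\]
Since $T\ge B/\bar d$, it follows that $B/T\to\lambda'(\theta_*)$ as
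$B\to\infty$.

Now fix a small $\eta$ with $\lambda'(\theta_*-\eta)>0$. Let $V$ be a compact
interval centered at $\lambda'(\theta_*)$ and contained in
$(\lambda'(\theta_*-\eta),\lambda'(\theta_*+\eta))$. For large $B$ and
$B/T\in V$, \eqref{e:perron} shows that $|\theta(T,B)-\theta_*|<\eta$. At these
points $\Lambda_{T\theta}$ is bounded away from zero,
$0<\Lambda_{\theta\theta}=O(T)$, and $\Lambda_{TT}=O(e^{-\epsilon T})$. By
\eqref{e:deriv}, $J_{TT}>0$ on the interval $\{T:B/T\in V\}$, whose interior
contains all optimal times. Again the optimal time is unique and $\cali$ is
analytic.

\emph{Intermediate buffers.} Let $B$ range over a compact interval in
$(0,\infty)$. There $\cali$ is bounded, because it is nondecreasing. The optimal
times lie in a compact subset of $(0,\infty)$, and by Lemma~\ref{l:times} their
multipliers are bounded. So all optimal triples $(B,T,\theta)$ lie in a compact
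box near which $\Lambda$ is analytic. For each $B$ they are the triples that
minimize $\theta B-\Lambda(T,\theta)$ among those in the box with
$\Lambda_\theta=B$. On this range the exceptional set and $\cali$ are therefore
definable in $\R_{\rm an}$, which finishes the proof.
\EndPf

\section{Reversible sources}\label{s:rev}
The construction of \S\,\ref{s:four} uses a pair of complex eigenvalues. A
reversible source has none, and for such sources the bound that fails in
Theorem~\ref{t:main} does hold.

\begin{theorem}\label{t:rev}
For every $K$ there is a finite $N(K)$ such that each reversible $K$-state source
satisfying Assumption~\ref{a:one} has at most $N(K)$ exceptional sizes.
\end{theorem}

\Pf
The reversible $K$-state sources form a semialgebraic set, on which $\rho$ is a
semialgebraic function. The matrix $Q+\theta D$ is self-adjoint for the inner
product weighted by $\rho$. It can therefore be written as
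$Y\operatorname{diag}(s_j)Y^{-1}$ with $Y$ and the $s_j$ real, and then
$G=\rho Y\operatorname{diag}(e^{s_jT})Y^{-1}\one$. Quantifying over $Y$ and the
$s_j$ shows that $G$ is definable in $\R_{\exp}$ as a function of
$(Q,d,T,\theta)$. By Lemma~\ref{l:paths}, the exceptional sets form a definable
family. So each has at most $N(K)$ components.

It remains to exclude intervals. By self-adjointness,
$G(T,\theta)=\sum_jb_je^{s_jT}$ with $b_j\ge0$. For $\theta>0$ this is not
constant in $T$, since $G_T(0,\theta)=\theta\rho d<0$, so it is strictly convex
in $T$. Thus $\Lambda_T(\cdot,\theta)$ has at most one zero. By
Lemma~\ref{l:times}, two different optimal times $T,T'$ for the same $B$ have
different multipliers. By \eqref{e:deriv}, $J(T,\cdot)$ and $J(T',\cdot)$ then
touch $\cali$ from above at $B$ with different slopes. So every exceptional size
is a corner, and by Theorem~\ref{t:finite} there are finitely many corners.
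\EndPf

Every two-state source is reversible. By Theorems \ref{t:main} and~\ref{t:rev},
the least number of states for which the number of exceptional sizes has no
finite bound is therefore three, four or five. We do not know which. We also do
not know whether the exceptional set of a non-reversible source can contain an
interval of positive length.

\end{document}
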